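\documentclass{article}
\usepackage[a4paper]{geometry}
\usepackage{amsmath,amssymb,amsthm,parskip}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\operatorname{E}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\bS}{\mathbf{S}}

\title{Log-concave mechanisms for $\ell_p$ sensitivity with a closed form scale bound valid in all dimensions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A scale at which Laplace or Gaussian noise makes a real-valued statistic $(\epsilon,\delta)$-differentially private also suffices in every dimension, provided that the sensitivity $\Delta$ is measured in $\ell_1$ or $\ell_2$, respectively. We show that each even and log-concave density supported everywhere has a smallest norm with this property, and that this norm can be $\ell_p$ if and only if $1\le p\le2$. For $1<p<2$ the density proportional to $e^{-|x|^p/p}$ fails, and we construct one that works from a skewed stable law. It is private at scale $\Delta/\big((p(z+\epsilon))^{1/p}-(pz)^{1/p}\big)$ for $z=\log(1/\delta)$, for all $\epsilon>0$ and in all dimensions. With a slightly refined scale, its error is within a universal factor of the best possible for any mechanism, whenever $\delta\le1/2$ and the dimension is at least a constant multiple of $\epsilon+\log(1/\delta)$.
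\end{abstract}

\section{Introduction}

Differential privacy \cite{DMNS} limits how much a released statistic can reveal about any one individual. It is commonly obtained by adding noise, and one then needs to know how small the scale of that noise can be.

We take a database to be a finite multiset of records, and call two databases \emph{neighboring} if they differ by the addition or removal of one record.

\begin{definition}[\cite{DMNS,DKMMN}]
A randomized algorithm $M$ is $(\epsilon,\delta)$-differentially private if
\[
\Pr(M(d)\in A)\le e^\epsilon\Pr(M(d')\in A)+\delta
\]
whenever $d,d'$ are neighboring and $A$ is measurable.
\end{definition}

The \emph{sensitivity} of an $\R^n$-valued statistic $q$ in a norm $\|\cdot\|$ is the supremum $\Delta$ of $\|q(d)-q(d')\|$ over neighboring databases. For $n=1$, Vinterbo \cite{V20} gives a sufficient condition for privacy that covers all even and log-concave noise densities supported everywhere. From it, he derives that for $\epsilon>0$ and $\delta\le1/2$ it suffices to add Gaussian noise with standard deviation
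\begin{equation}\label{eq:vin}
\sigma\ge\frac{\Delta}{\epsilon\sqrt2}\left(\sqrt{z+\epsilon}+\sqrt z\right),\qquad z=\log\frac1{4\delta(1-\delta)} .
\end{equation}
He also recovers the Laplace scale $\Delta/\epsilon$, and remarks that (\ref{eq:vin}) remains valid for all $n$ when $\Delta$ is measured in $\ell_2$. The Laplace scale likewise remains valid when $\Delta$ is measured in $\ell_1$. Each of these two densities thus comes with a norm of its own. We ask which norm belongs to any other log-concave density, and whether the norms between $\ell_1$ and $\ell_2$ belong to any density at all.

The positive results we know of concern the two end points. The exact Gaussian condition of Balle and Wang \cite{BW} holds in all dimensions under $\ell_2$ sensitivity. Awan and Dong \cite[Theorem 4.3]{AD} show that $\ell_1$ sensitivity is safe for independent noise from any even log-concave density.

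For $\ell_p$, the natural candidate is the Subbotin, or generalized Gaussian, density proportional to $e^{-|x|^p/p}$ \cite{Liu}. A theorem that its one-dimensional condition carries over appeared as Theorem 9 in \cite{V22}, but has since been withdrawn. A similar statement for $p\le2$ is made in \cite[Section 3.2]{Rin}. Zhang et al.\ \cite{ZOZ} show that for $p\ne2$ the privacy of Subbotin noise depends on more than an $\ell_p$ norm of the shift, and calibrate it for vectors by Monte Carlo simulation. The explicit sufficient scale they start from grows as $n^{1-1/p}$.

\subsection{Main contributions}

We make three contributions.
\begin{enumerate}
\item We determine all norms for which the one-dimensional privacy condition of a given even log-concave density $f$, supported everywhere, carries over to independent noise in $\R^n$. They are the norms dominating an explicit norm $N_f$ (Lemma \ref{lem:crit}), which lies between $\ell_2$ and $\ell_1$.
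\item For each $p\in[1,2]$ we construct a density $f_p$ with $N_{f_p}=\|\cdot\|_p$ in all dimensions (Theorem \ref{thm:main}). This is our main result. The family runs from the Laplace to the Gaussian density. Each member has a necessary and sufficient privacy condition that does not involve $n$, a tight adaptive composition rule (Corollary \ref{cor:comp}), and a closed form scale bound extending (\ref{eq:vin}) (Theorem \ref{thm:closed}). For Subbotin noise, the corresponding claim is false for every $p\notin\{1,2\}$ (Section \ref{sec:sub}).
\item We show that our closed form scale yields an error that is optimal up to a universal factor among all private mechanisms, once the dimension is large enough (Theorem \ref{thm:opt}).
\end{enumerate}

The method in point 1 is adapted from Bobkov's work on shift inequalities \cite{B99}. When the comparison is made with a Gaussian, the equivalence of (a) and (b) in Lemma \ref{lem:crit} is his result, in the form given by Kulik and Tymoshkevych \cite[Theorem 1]{KT}. We compare a product density with its own marginal instead. Representing $\ell_p$ norms by stable variables is classical, and stable laws have themselves been used as privacy noise \cite{IKK}. In point 2, the stable law shapes the logarithmic derivative of the density, and the noise has light tails.

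\section{Some further preliminaries}

Call a density $f=e^{-\psi}$ \emph{admissible} if $\psi:\R\to\R$ is even and convex. Let $F$ be its distribution function, and call $I=f\circ F^{-1}$ its \emph{profile}. Throughout, $X,X_0,X_1,\dots$ are independent with density $f$. Their \emph{scores} are $S=\psi'(X)$ and $S_i=\psi'(X_i)$, where $\psi'$ is the right derivative. We write $\bX=(X_1,\dots,X_n)$ and $\bS=(S_1,\dots,S_n)$, and let $g$ be the density of $\bX$.

For $v\in\R^n$ and $\epsilon\ge0$, let
\[
D(v,\epsilon)=\sup_A\big(\Pr(\bX+v\in A)-e^\epsilon\Pr(\bX\in A)\big)=\int\big(g(x-v)-e^\epsilon g(x)\big)_+\,dx .
\]
The mechanism $q(d)+s\bX$ is $(\epsilon,\delta)$-differentially private exactly when $D((q(d)-q(d'))/s,\epsilon)\le\delta$ for all neighboring $d,d'$. A scalar first argument of $D$ refers to $n=1$. Note that $D(\mu e_1,\epsilon)=D(\mu,\epsilon)$ for the first unit vector $e_1$.

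\begin{definition}
A norm $\|\cdot\|$ on $\R^n$ is \emph{compatible} with $f$ if $D(v,\epsilon)\le D(\|v\|,\epsilon)$ for all $v\in\R^n$ and $\epsilon\ge0$.
\end{definition}

By (\ref{eq:scalar}) below, $D(\mu,\epsilon)$ is non-decreasing in $\mu\ge0$. Compatibility therefore means that, for all $\epsilon$ and $\delta$, a scale sufficient for real-valued statistics of sensitivity $\Delta$ is also sufficient for $\R^n$-valued statistics of sensitivity $\Delta$.

We use standard facts about the convex order \cite[Section 3.A]{SS}. For an integrable variable $W$, let $Q_W(u)$ be its quantile of order $1-u$, and let
\begin{equation}\label{eq:J}
J_W(u)=\int_0^uQ_W(w)\,dw=\max\{\E[W\xi]\mid 0\le\xi\le1,\ \E\xi=u\},
\end{equation}
where $\xi$ ranges over random variables. The function $J_W$ is concave. If $W$ is centered, then $J_{-W}(u)=J_W(1-u)$, and $J_W>0$ on $(0,1)$ unless $W=0$. For centered $W,W'$ we write $W\preceq W'$ if any of the following equivalent conditions holds:
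\begin{itemize}
\item $\E h(W)\le\E h(W')$ for all convex $h$;
\item $\E(W-r)_+\le\E(W'-r)_+$ for all $r\in\R$;
\item $J_W\le J_{W'}$.
\end{itemize}
For symmetric variables it is enough to check $r\ge0$. The order is preserved by multiplication with real constants and by taking sums of independent variables.

The next lemma is essentially known (see \cite{B96}).

\begin{lemma}\label{lem:profile}
If $f$ is admissible, then $S$ is symmetric and integrable, and $J_S=I$. Conversely, let $I:(0,1)\to(0,\infty)$ be concave with $I(u)=I(1-u)$ and $\int_0^{1/2}du/I(u)=\infty$. Then $I$ is the profile of a unique admissible density, given by
\begin{equation}\label{eq:quant}
F^{-1}(u)=\int_{1/2}^u\frac{dw}{I(w)} .
\end{equation}
\end{lemma}

\begin{proof}
Symmetry is clear, and $\E|S|=\int|f'|=2f(0)$. Since $\psi'$ is non-decreasing, $J_S(u)=\int_x^\infty\psi'f=f(x)=I(u)$ for $x=F^{-1}(1-u)$.

For the converse, (\ref{eq:quant}) is forced by $(F^{-1})'=1/I$ and $F(0)=1/2$. It defines an increasing $C^1$ bijection from $(0,1)$ onto $\R$. The inverse $F$ has the positive and even derivative $f=I\circ F$. The right derivative of $\log f$ is $I'\circ F$, which is non-increasing, so $f$ is log-concave.
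\end{proof}

Finally, for $1<p\le2$ let $c_p=(p-1)^{p-1}/p$, and let $Y$ be the centered $p$-stable variable, totally skewed to the left, for which
\begin{equation}\label{eq:mgf}
\E e^{\lambda Y}=\exp(c_p\lambda^p),\qquad\lambda\ge0 .
\end{equation}
For $p=2$, $Y$ is standard Gaussian. We need four classical properties of $Y$ (see \cite[Chapter 1]{ST} and \cite[Chapter 2]{Z}).
\begin{itemize}
\item[(Y1)] For independent copies $Y_i$ and $a_i\ge0$, the sum $\sum_ia_iY_i$ is distributed as $\|a\|_pY$.
\item[(Y2)] $\Pr(Y>0)=1/p$ and $\E Y_+=c_p^{1/p}/\Gamma(1/p)$.
\item[(Y3)] $-\log\Pr(Y>y)\sim y^{p/(p-1)}/p$ as $y\to\infty$.
\item[(Y4)] If $p<2$, then $y^p\Pr(Y<-y)$ has a finite positive limit as $y\to\infty$.
\end{itemize}

\section{Our noise and its closed form bound}

We begin by identifying the norm that belongs to a given density. Define
\[
N_f(v)=\sup_{0<u<1}\frac{J_{\langle v,\bS\rangle}(u)}{I(u)},\qquad T_\mu(u)=F\big(F^{-1}(u)+\mu\big),
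\]
with $T_\mu(0)=0$ and $T_\mu(1)=1$.

\begin{lemma}\label{lem:crit}
Let $f$ be admissible. Then $N_f$ is a norm, and $N_f\le\|\cdot\|_1$. For $v\in\R^n$ and $c>0$ the following are equivalent:
\begin{itemize}
\item[(a)] $N_f(v)\le c$, that is, $\langle v,\bS\rangle\preceq cS$;
\item[(b)] $\Pr(\bX+tv\in A)\le T_{tc}(\Pr(\bX\in A))$ for all $t>0$ and all measurable $A$;
\item[(c)] $D(tv,\epsilon)\le D(tc,\epsilon)$ for all $t>0$ and $\epsilon\ge0$.
\end{itemize}
Consequently, a norm is compatible with $f$ if and only if it is at least $N_f$ everywhere.
\end{lemma}

\begin{proof}
By (\ref{eq:J}), $N_f$ is subadditive and positively homogeneous. For $v\ne0$ the variable $\langle v,\bS\rangle$ is symmetric and non-zero, so $N_f(-v)=N_f(v)>0$. As $N_f(e_i)=1$, we get $N_f\le\|\cdot\|_1$.

The density $g$ has the integrable weak gradient $-(\psi'(x_1),\dots,\psi'(x_n))\,g(x)$. Hence $t\mapsto g(\cdot-tv)$ is continuously differentiable as a map into $L^1$. Its derivative at $t$ is the translate by $tv$ of the function $g(x)\sum_iv_i\psi'(x_i)$.

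Assume (a). Statement (b) is trivial if $A$ or its complement is a null set. Otherwise $u(t)=\Pr(\bX+tv\in A)$ lies in $(0,1)$ for all $t$, and by (\ref{eq:J}),
\[
u'(t)=\E\big[\langle v,\bS\rangle\,\mathbf 1_A(\bX+tv)\big]\le J_{\langle v,\bS\rangle}(u(t))\le c\,I(u(t)).
\]
Thus $F^{-1}(u(t))$ has derivative at most $c$, which gives (b).

Assume (b). It implies $D(tv,\epsilon)\le\sup_x\big(F(x+tc)-e^\epsilon F(x)\big)$. The right side is at most $D(tc,\epsilon)$, as is seen by using the sets $(-x,\infty)$ in the definition of the latter. This gives (c).

Assume (c), and fix $r\ge0$. As $t\downarrow0$,
\[
\frac{D(tv,\log(1+rt))}{t}=\int\left(\frac{g(x-tv)-g(x)}{t}-rg(x)\right)_+dx\ \longrightarrow\ \E(\langle v,\bS\rangle-r)_+ .
\]
In the same way $D(tc,\log(1+rt))/t\to\E(cS-r)_+$. Both variables are symmetric, so (a) follows.

The last claim is the equivalence of (a) and (c) with $c=\|v\|$.
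\end{proof}

Taking $n=v=c=1$, the proof also yields a form of the exact one-dimensional condition of \cite[Lemma 1]{V22}:
\begin{equation}\label{eq:scalar}
D(\mu,\epsilon)=\sup_x\big(F(x+\mu)-e^\epsilon F(x)\big),\qquad\mu\ge0 .
\end{equation}

\begin{corollary}\label{cor:l2}
If $f$ is Gaussian, then $N_f=\|\cdot\|_2$. For every other admissible $f$, we have $N_f(v)>\|v\|_2$ whenever $v$ has at least two non-zero coordinates. In particular, for $p>2$ and $n\ge2$ no admissible density is compatible with $\ell_p$.
\end{corollary}

\begin{proof}
A Gaussian density has a Gaussian score, which gives the first claim. Now suppose that $v$ has at least two non-zero coordinates, $\|v\|_2=1$, and $\langle v,\bS\rangle\preceq S$. We show that $f$ is Gaussian.

Substituting the relation into itself gives $\langle v^{\otimes k},\bS\rangle\preceq S$ in dimension $n^k$. The vector $v^{\otimes k}$ has Euclidean norm one, and its largest coordinate in absolute value tends to zero. Let $\bar S=S\mathbf 1_{|S|\le B}$, and let $\sigma_B^2$ be its variance. By symmetry $\bar S=\E[S\mid\bar S]$, so $\bar S\preceq S$. We may therefore truncate every score on the left. The Lindeberg central limit theorem and the boundedness of second moments now give $\sigma_BZ\preceq S$ for a standard Gaussian $Z$.

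In particular $\sigma_B\E|Z|\le\E|S|$ for all $B$. Hence $\sigma^2=\E S^2$ is finite and $\sigma Z\preceq S$. The continuous functions $\E(\sigma Z-r)_+\le\E(S-r)_+$ both integrate to $\sigma^2/4$ over $r>0$, so they coincide there. Thus $S$ is distributed as $\sigma Z$, and $f$ is Gaussian by Lemma \ref{lem:profile}.
\end{proof}

\begin{remark}\label{rem:mgf}
Let $\Lambda(\lambda)=\log\E e^{\lambda S}$. Applying (a) to exponential functions gives
\begin{equation}\label{eq:Lam}
\sum_i\Lambda(\lambda|v_i|)\le\Lambda(\lambda N_f(v)).
\end{equation}
So if $\Lambda(\lambda)/\lambda^p$ has a finite positive limit as $\lambda\to\infty$, then $N_f\ge\|\cdot\|_p$. For bounded $\psi'$ this holds with $p=1$. For such densities, which include the Laplace and the logistic, $N_f=\|\cdot\|_1$ and the result of \cite{AD} cannot be improved.
\end{remark}

Lemma \ref{lem:crit} and (Y1) suggest using a stable variable as the score. For $1<p<2$ a symmetric stable score will not do. Its profile is of order $u^{1-1/p}$ near zero, so by (\ref{eq:quant}) the noise would have bounded support. The skewed variable $Y$ has a light upper tail but is not symmetric. We therefore take as score the largest variable in the convex order that lies below both $Y$ and $-Y$. That is, we set
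\[
I_p(u)=\min\{J_Y(u),J_Y(1-u)\}\quad(1<p\le2),\qquad I_1(u)=\min\{u,1-u\}.
\]

\begin{lemma}\label{lem:fp}
Let $1\le p\le2$. For all $u\in(0,1)$,
\begin{equation}\label{eq:Iub}
I_p(u)\le u\big(p\log(1/u)\big)^{1-1/p},
\end{equation}
and the ratio of the two sides tends to $1$ as $u\to0$. If $p>1$, then $I_p=J_Y$ on some interval $(0,u_0)$. Moreover, $I_p$ is the profile of an admissible density $f_p=e^{-\psi_p}$ with variance less than $9$, with $f_p(0)<3/5$, and with $\psi_p(x)\sim|x|^p/p$ as $|x|\to\infty$. The densities $f_1$ and $f_2$ are the standard Laplace and Gaussian densities.
\end{lemma}

\begin{proof}
The function $I_1$ is the Laplace profile, and for $p=1$ all claims are immediate. For $p=2$, $I_2=J_Y$ is the standard Gaussian profile by Lemma \ref{lem:profile}.

Let $p>1$. For $\xi$ as in (\ref{eq:J}) and $\lambda>0$, Jensen's inequality gives
\[
\exp(\lambda\E[Y\xi]/u)\le\E[e^{\lambda Y}\xi]/u\le e^{c_p\lambda^p}/u .
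\]
Hence $J_Y(u)/u\le(c_p\lambda^p+\log(1/u))/\lambda$. Put $x=(p\log(1/u))^{1/p}$ and $\lambda=x/(p-1)$. The right side becomes $x^{p-1}$, which proves (\ref{eq:Iub}) for $J_Y$ and so for $I_p$.

Since $J_Y(u)\ge uQ_Y(u)$, (Y3) shows that this bound on $J_Y$ is asymptotically exact. For $p<2$, (Y4) shows that $J_Y(1-u)\ge uQ_{-Y}(u)$ is at least of order $u^{1-1/p}$. This exceeds $J_Y(u)$ for small $u$, so $I_p=J_Y$ near zero.

The function $I_p$ is positive, concave and symmetric, and $\int_0^{1/2}du/I_p=\infty$ by (\ref{eq:Iub}). Lemma \ref{lem:profile} now provides $f_p$, whose distribution function we denote by $F_p$. From (\ref{eq:Iub}),
\[
f_p(0)=I_p(1/2)\le\tfrac12\sqrt{2\log2}<3/5 .
\]
As $u\to0$, (\ref{eq:quant}) gives $-F_p^{-1}(u)\sim(p\log(1/u))^{1/p}$, while $\psi_p(F_p^{-1}(u))=-\log I_p(u)\sim\log(1/u)$. Thus $\psi_p(x)\sim|x|^p/p$.

For the variance, concavity and (Y2) give
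\[
I_p(1/2)=J_Y(1/2)\ge\frac p2J_Y(1/p)=\frac p2\E Y_+=\frac{\kappa_p}2,\qquad\kappa_p=\frac{(p-1)^{1-1/p}\,p^{-1/p}}{\Gamma(1+1/p)} .
\]
Here $\kappa_p\ge e^{-1/e}/\sqrt2>0.48$. For $u\le1/2$ it follows that $I_p(u)\ge\kappa_pu$, and so $|F_p^{-1}(u)|\le\kappa_p^{-1}\log(1/(2u))$. The variance is therefore at most $2/\kappa_p^2<9$.
\end{proof}

Since $\kappa_p\to1$ as $p\downarrow1$, these bounds also show that $I_p\to I_1$ pointwise. We can now prove our main result.

\begin{theorem}[Exact condition for $\ell_p$ sensitivity]\label{thm:main}
Let $1\le p\le2$ and $n\ge1$. Then $N_{f_p}=\|\cdot\|_p$ on $\R^n$. Consequently, let $\bX$ have independent coordinates with density $f_p$. Then $q(d)+s\bX$ is $(\epsilon,\delta)$-differentially private for every $q$ of $\ell_p$ sensitivity at most $\Delta$ if and only if
\begin{equation}\label{eq:exact}
\sup_{x\in\R}\big(F_p(x+\Delta/s)-e^\epsilon F_p(x)\big)\le\delta .
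\end{equation}
\end{theorem}

\begin{proof}
Remark \ref{rem:mgf} identifies the norm for $p=1$, so let $p>1$. Since $J_S=I_p\le J_Y$, we have $S\preceq Y$. The scores are symmetric, so $W=\langle v,\bS\rangle$ is distributed as $\sum_i|v_i|S_i$. By (Y1),
\[
W\preceq\sum_i|v_i|Y_i\overset{d}{=}\|v\|_pY,
\]
which says that $J_W\le\|v\|_pJ_Y$. But $W$ is itself symmetric, so $J_W(u)=J_W(1-u)$. Using the bound at both $u$ and $1-u$ gives $J_W\le\|v\|_pI_p$. This is $N_{f_p}(v)\le\|v\|_p$.

By Lemma \ref{lem:fp}, $Q_S=Q_Y$ almost everywhere on $(0,u_0)$. As $Q_Y$ is non-increasing and $S\preceq Y$, we get for $\lambda>0$ that
\[
u_0\E e^{\lambda Y}\le\int_0^{u_0}e^{\lambda Q_Y(u)}\,du\le\E e^{\lambda S}\le\E e^{\lambda Y}.
\]
Hence $\Lambda(\lambda)/\lambda^p\to c_p$, and Remark \ref{rem:mgf} gives $N_{f_p}(v)\ge\|v\|_p$.

Sufficiency of (\ref{eq:exact}) follows from Lemma \ref{lem:crit} and (\ref{eq:scalar}). For necessity, let $q(d)$ be $\Delta e_1$ times the number of records in $d$.
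\end{proof}

The identity $\|(v,\nu)\|_p=\|(\|v\|_p,\nu)\|_p$ turns the theorem into a composition rule. For $p=2$ this is the rule for Gaussian differential privacy \cite{DRS,SmT}, and we use the same type of induction.

\begin{corollary}\label{cor:comp}
Suppose that $k$ statistics are released in turn, each with independent $f_p$ noise. The $i$th statistic, its $\ell_p$ sensitivity $\Delta_i$, and its scale $s_i$ may all be measurable functions of the earlier outputs. If $\sum_i(\Delta_i/s_i)^p\le\mu^p$ on every run, then the sequence of outputs is $(\epsilon,D(\mu,\epsilon))$-differentially private for all $\epsilon\ge0$. This bound is attained by a single real-valued release.
\end{corollary}

\begin{proof}
Fix neighboring $d,d'$, and let $P,P'$ be the corresponding laws of the output sequence. We show by induction on $k$ that $P(A)\le T_\mu(P'(A))$ for all $A$. This suffices by (\ref{eq:scalar}), and is trivial for $k=0$.

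After an affine change of variable, the first output is $\bX+v$ under $d$ and $\bX$ under $d'$, where $\|v\|_p\le\Delta_1/s_1$. Let $\beta(x)$ and $\alpha(x)$ be the respective conditional probabilities of $A$ given first output $x$. By the induction hypothesis, $\beta\le T_\nu\circ\alpha$ for $\nu=(\mu^p-(\Delta_1/s_1)^p)^{1/p}$.

Let $B=\{(x,w)\mid F_p(-w)<\alpha(x)\}$. Then $\Pr((x,X_0)\in B)=\alpha(x)$ and $\Pr((x,X_0+\nu)\in B)=T_\nu(\alpha(x))$. As $\|(v,\nu)\|_p\le\mu$, Theorem \ref{thm:main} and Lemma \ref{lem:crit}(b) give
\[
P(A)\le\Pr\big((\bX,X_0)+(v,\nu)\in B\big)\le T_\mu\big(\Pr((\bX,X_0)\in B)\big)=T_\mu(P'(A)).\qedhere
\]
\end{proof}

A sufficient scale can be computed without evaluating $F_p$.

\begin{theorem}[Closed form scale bound]\label{thm:closed}
Let $1\le p\le2$, $\epsilon>0$ and $\delta\in(0,1)$. Let $q$ be an $\R^n$-valued statistic with $\ell_p$ sensitivity $\Delta$, and let $\bX$ have independent coordinates with density $f_p$. Then $q(d)+s\bX$ is $(\epsilon,\delta)$-differentially private if $s\ge b$, where
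\begin{align}
b&=\Delta\min\left\{\frac1{(p(z+\epsilon))^{1/p}-(pz)^{1/p}},\ \frac3{5\delta}\right\}\label{eq:b}\\
&\le\frac\Delta\epsilon\big(p(z+\epsilon)\big)^{1-1/p}\label{eq:bs}
\end{align}
and
\[
z=\min\left\{\log\frac1\delta,\ \log\left(1+\frac{(p-1)\epsilon}{e\,p\,\delta}\right)\right\}.
\]
\end{theorem}

\begin{proof}
We verify (\ref{eq:exact}) for each of the two scales in (\ref{eq:b}). Write $\mu=\Delta/s$, $\alpha=F_p(x)$ and $\beta=F_p(x+\mu)$. For the second scale, $\beta-e^\epsilon\alpha\le\beta-\alpha\le\mu f_p(0)\le\delta$.

For the first, $\mu=(p(z+\epsilon))^{1/p}-(pz)^{1/p}$. By (\ref{eq:quant}) and (\ref{eq:Iub}),
\[
\mu=\int_\alpha^\beta\frac{du}{I_p(u)}\ge\big(p\log(1/\alpha)\big)^{1/p}-\big(p\log(1/\beta)\big)^{1/p}.
\]
Put $w=\log(1/\beta)$ and $L(w)=((pw)^{1/p}+\mu)^p/p-w$. The last display says that $\alpha\ge e^{-w-L(w)}$, so
\begin{equation}\label{eq:gap}
\beta-e^\epsilon\alpha\le e^{-w}\big(1-e^{\epsilon-L(w)}\big).
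\end{equation}
If $p=1$, then $L\equiv\epsilon$ and we are done. Otherwise $z>0$ and $L(z)=\epsilon$. The derivative $L'(w)=(1+\mu(pw)^{-1/p})^{p-1}-1$ is positive and decreasing. The right side of (\ref{eq:gap}) is thus non-positive for $w\le z$, and it is at most $e^{-z}$ for $w>z$. This settles the case $z=\log(1/\delta)$.

In the remaining case $z=\log(1+y)$, where $y=(p-1)\epsilon/(ep\delta)$. We have
\[
L'(z)=(1+\epsilon/z)^{1-1/p}-1\le\frac{(p-1)\epsilon}{pz}.
\]
Using $1-e^{-t}\le t$, the concavity of $L$, and $te^{-t}\le1/e$, we bound the right side of (\ref{eq:gap}) by
\[
e^{-w}L'(z)(w-z)\le L'(z)e^{-z-1}\le\frac{\delta y}{(1+y)\log(1+y)}\le\delta .
\]
Finally, (\ref{eq:bs}) holds because $w\mapsto(pw)^{1/p}$ has derivative at least $(p(z+\epsilon))^{1/p-1}$ on $(z,z+\epsilon)$.
\end{proof}

\begin{remark}
The first scale in (\ref{eq:b}) is non-decreasing in $z$, so the simpler choice $z=\log(1/\delta)$ is always safe. For $p=1$ this scale is $\Delta/\epsilon$. For $p=2$ it has the form (\ref{eq:vin}). Our $z$ is then the smaller of the two for $\epsilon\le1$ and $\delta\le0.06$, since in that range $\delta e^z\le\delta+\epsilon/(2e)<1/4$.
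\end{remark}

\section{Illustrating constraints of Subbotin noise}\label{sec:sub}

Since $\psi_p(x)\sim|x|^p/p$, it is tempting to replace $f_p$ by the Subbotin density. We show that this loses compatibility in every direction other than the coordinate axes. Corollary \ref{cor:l2} already shows this for Subbotin noise with $p>2$.

\begin{lemma}\label{lem:sub}
Let $1<p<2$, and let $f$ be proportional to $e^{-|x|^p/p}$. If $v$ has $k\ge2$ non-zero coordinates, then $N_f(v)>\|v\|_p$.
\end{lemma}

\begin{proof}
The score is $\operatorname{sign}(X)|X|^{p-1}$. Substituting $x=\lambda y$ gives
\[
\E e^{\lambda S}=f(0)\,\lambda\int e^{\lambda^ph(y)}\,dy,\qquad h(y)=\operatorname{sign}(y)|y|^{p-1}-|y|^p/p .
\]
We have $h\le0$ for $y\le0$, and $h'(y)=y^{p-2}(p-1-y)$ for $y>0$. So $h$ has a unique global maximum at $y=p-1$, where $h=c_p$ and $h''<0$. Laplace's method yields
\[
\Lambda(\lambda)=c_p\lambda^p+(1-p/2)\log\lambda+O(1),\qquad\lambda\to\infty .
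\]
For $\|v\|_p=1$ it follows that
\[
\sum_i\Lambda(\lambda|v_i|)-\Lambda(\lambda)=(k-1)(1-p/2)\log\lambda+O(1)\longrightarrow\infty .
\]
By (\ref{eq:Lam}), this rules out $N_f(v)\le1$.
\end{proof}

By Lemma \ref{lem:crit}, there are then $\epsilon$, $\delta$ and a scale at which Subbotin noise is private in one dimension but not in two, at the same $\ell_p$ sensitivity. The withdrawn Theorem 9 of \cite{V22} is therefore false for all $p\notin\{1,2\}$. So is the dimension independence stated in \cite{Rin} for $1<p<2$.

Comparison with $f_p$ shows, however, that for $p\le2$ the loss does not grow with the dimension. We write $\asymp$ for equality up to positive constant factors.

\begin{corollary}\label{cor:tails}
Let $1\le p\le2$, and let $f=e^{-\psi}$ be admissible with $\psi(x)\asymp x^p$ as $x\to\infty$. Then there is a constant $C_f$ such that $C_f^{-1}\|\cdot\|_p\le N_f\le C_f\|\cdot\|_p$ in all dimensions.
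\end{corollary}

\begin{proof}
By convexity, $\psi(x)-\psi(0)\le x\psi'(x)\le\psi(2x)-\psi(x)$. Hence $\psi'(x)\asymp x^{p-1}$ for large $x$. Convexity also gives
\[
f(x)\frac{1-e^{-x\psi'(2x)}}{\psi'(2x)}\le1-F(x)\le\frac{f(x)}{\psi'(x)} .
\]
For $u=1-F(x)$ we get $I(u)\asymp ux^{p-1}$ and $\log(1/u)\asymp x^p$. By Lemma \ref{lem:fp}, $I\asymp I_p$ near zero. By symmetry and continuity, $C^{-1}I_p\le I\le CI_p$ on $(0,1)$ for some $C$.

Let $S^*$ and $\bS^*$ denote the scores of $f_p$. Then $S\preceq CS^*$ and $S^*\preceq CS$, so
\[
\langle v,\bS\rangle\preceq C\langle v,\bS^*\rangle\preceq C\|v\|_pS^*\preceq C^2\|v\|_pS .
\]
Thus $N_f\le C^2\|\cdot\|_p$. Exchanging the two densities gives $\|\cdot\|_p\le C^2N_f$.
\end{proof}

\section{Comparing our bound with the optimum}

We first compare $b$ with the smallest scale $s^*$ satisfying (\ref{eq:exact}). Fix $\epsilon$ and $C>0$, and let $\delta\to0$. Taking $F_p(x)=C\delta$ in (\ref{eq:exact}) and using Lemma \ref{lem:fp} gives
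\[
\frac\Delta{s^*}\le\int_{C\delta}^{(Ce^\epsilon+1)\delta}\frac{du}{I_p(u)}\sim\frac{\log(e^\epsilon+1/C)}{(p\log(1/\delta))^{1-1/p}} .
\]
As $C$ is arbitrary and $s^*\le b$, (\ref{eq:bs}) shows that $b/s^*\to1$.

Next we compare with arbitrary mechanisms, additive or not. Let the records be vectors in $\R^n$ of $\ell_p$ norm at most $\Delta$, and let $q(d)$ be the sum of the records in $d$. Define
\[
\operatorname{err}(M)=\sup_d\left(\tfrac1n\E\|M(d)-q(d)\|_2^2\right)^{1/2},
\]
and let
\[
K=\log\left(1+\frac{e^\epsilon-1}{2\delta}\right),\qquad R_p=\frac{\Delta K}{\epsilon(1+K)^{1/p}} .
\]
The lower bound below uses a packing argument in the manner of Hardt and Talwar \cite{HT}.

\begin{theorem}\label{thm:opt}
Let $1\le p\le2$, $\epsilon>0$ and $0<\delta\le1/2$. The mechanism of Theorem \ref{thm:closed} with $s=b$ has error at most $15R_p$. If $n\ge17(1+K)$, then every $(\epsilon,\delta)$-differentially private mechanism has error at least $R_p/200$.
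\end{theorem}

\begin{proof}
Note that $\epsilon\le K$ and $z\le\log(1+\epsilon/(2\delta))\le K$. If $K\ge1$, then (\ref{eq:bs}) gives $b\le2\Delta K^{1-1/p}/\epsilon\le4R_p$. If $K<1$, then $\epsilon/(2\delta)\le e^K-1\le2K$, and so
\[
b\le\frac{3\Delta}{5\delta}\le\frac{12\Delta K}{5\epsilon}\le5R_p .
\]
The error is at most $3b$ by Lemma \ref{lem:fp}, which proves the upper bound.

For the lower bound, let $m=\lfloor K/\epsilon\rfloor\ge K/(2\epsilon)$ and $k=\lceil8K+16\rceil\le17(1+K)$. Let $\Theta\subseteq\{-1,1\}^k$ be a maximal set with pairwise Hamming distances at least $k/4$. By Hoeffding's inequality, a Hamming ball of radius $k/4$ contains at most a fraction $e^{-k/8}$ of the cube. Hence $|\Theta|\ge e^{k/8}\ge e^{K+2}$.

Choose $h=\lfloor n/k\rfloor$ disjoint blocks of $k$ coordinates. For $\theta\in\Theta^h$, let $d_\theta$ contain, for each $j$, $m$ copies of the record that equals $\Delta k^{-1/p}\theta_j$ on block $j$ and is zero elsewhere. Block $j$ of $q(d_\theta)$ is then $a\theta_j$, where $a=m\Delta k^{-1/p}$.

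Fix $j$ and all $\theta_i$ with $i\ne j$. Let $d^0$ be the database with the $m$ records of block $j$ removed. For $\tau\in\Theta$, let $A_\tau$ be the set of outputs whose block $j$ is at Euclidean distance less than $a\sqrt k/2$ from $a\tau$. These sets are disjoint. Applying the definition of privacy $m$ times gives
\[
\Pr(M(d_\theta)\in A_{\theta_j})\le e^{m\epsilon}\Pr(M(d^0)\in A_{\theta_j})+\delta\frac{e^{m\epsilon}-1}{e^\epsilon-1}\le e^K\Pr(M(d^0)\in A_{\theta_j})+\frac12 .
\]
The average of the right side over $\theta_j\in\Theta$ is at most $e^{-2}+1/2<3/4$. So for uniformly random $\theta$, the expected squared error on each block is at least $a^2k/16$. Since $hk\ge n/2$, we conclude that
\[
\operatorname{err}(M)\ge\frac a{\sqrt{32}}\ge\frac{R_p}{34\sqrt{32}}\ge\frac{R_p}{200}.\qedhere
\]
\end{proof}

The statistic $q$ also has $\ell_2$ sensitivity $\Delta$. Any scale at which independent Gaussian noise makes $q$ private therefore also works for records in the Euclidean ball of radius $\Delta$. By the theorem, that scale is at least $R_2/200$. The ratio $R_2/R_p=(1+K)^{1/p-1/2}$ is unbounded for $p<2$, both as $\delta\to0$ and as $\epsilon\to\infty$. Calibrating Laplace noise to the $\ell_1$ sensitivity $n^{1-1/p}\Delta$ instead gives an error that grows with $n$ for $p>1$.

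\section{Discussion}

Much of the convenience of Laplace and Gaussian noise comes from the fact that a single one-dimensional computation covers all dimensions. Theorem \ref{thm:main} and Corollary \ref{cor:l2} show that, for independent admissible noise, this is available under $\ell_p$ sensitivity exactly when $1\le p\le2$. The privacy curve need not be a function of the norm of the shift. It is enough that a coordinate axis is the worst direction at every scale and for every $\epsilon$.

We do not claim that $f_p$ is the only noise attaining the order $R_p$. For example, Laplace noise with a separate multidimensional analysis can match the Gaussian variance up to a constant under $\ell_2$ sensitivity \cite{APST}. What $f_p$ adds is that its worst case is known exactly, also under adaptive composition. We have not optimized the constants in Theorem \ref{thm:opt}, and they do not decide which noise is best at a given moderate $\epsilon$ and $\delta$.

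While our scale bound is elementary, we have no elementary expression for $f_p$ when $1<p<2$. Sampling by inversion requires computing the one-dimensional integrals (\ref{eq:J}) and (\ref{eq:quant}), which depend on $p$ alone. We leave open whether some elementary density has norm exactly $\ell_p$, and which other norms arise as $N_f$.

\end{document}
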